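# Branch-and-cut trees for low-diameter clusters in random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-club is a vertex subset that induces a subgraph of diameter at most $k$. The cut-like formulation of Salemi and Buchanan finds maximum $k$-clubs quickly in most of their test graphs, but it slows down sharply on some random ones. We ask how large its search tree must be. Fix $k\ge2$, measure distances in hops, and consider the random graph $G(n,p)$ with $(np)^k=cn\log n$. For fixed $0<c<1$, we show that, with high probability, every tree that solves the problem by branching on vertex variables has at least $\exp(n^{c-o(1)})$ nodes. This holds for every branching rule and with all length-bounded separator inequalities present at every node. The exponent $c$ is exact when $1/2\le c<1$. For all $0<c<1$, it is exact for the task of proving any upper bound between $\sqrt n\log n$ and $n/\log n$. For fixed $c>1$ the difficulty disappears: with high probability, polynomial-time preprocessing splits the instance into subproblems with at most $2/(c-1)$ variables each.

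**Keywords:** $k$-club; branch-and-cut; random graph; length-bounded separator; average-case analysis

## 1 Introduction

In network analysis, a cluster is often required to have short internal paths between its members. The standard model for this requirement is the following.

**Definition 1** ($k$-club)**.** *A vertex subset $K$ of a graph $G=(V,E)$ is a $k$-club if $G[K]$ has diameter at most $k$. The largest size of a $k$-club is denoted $\bar\omega_k$.*

Salemi and Buchanan (2020) compute $\bar\omega_k$ with one binary variable $x_v$ per vertex. Their constraints come from vertex sets that meet every short path.

**Definition 2** (Length-$k$ $a,b$-separator)**.** *This is a set $S\subseteq V\setminus\{a,b\}$ with $\operatorname{dist}_{G-S}(a,b)>k$.*

Write $x(S)=\sum_{v\in S}x_v$. Their *cut-like formulation* maximizes $x(V)$ over binary vectors subject to

$$x_a+x_b\le 1+x(S)\qquad\text{for all distinct } a,b \text{ and all length-}k\ a,b\text{-separators } S. \tag{1}$$

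Its running time on random graphs is far from monotone. With 300 vertices and edge density 1.5%, Salemi and Buchanan report average times of 6.60, 452.34 and 1.41 seconds for $k=3,4,5$, and they wonder what makes the middle instances hard. This suggests a question about the formulation itself.

*If all inequalities (1) are available for free and branching is done optimally, how large is the search tree on a random graph?*

The answer is governed by $\lambda=(np)^k/n$, which is asymptotically the expected number of $k$-edge paths between two vertices. We show that the tree size is doubly exponential in $\lambda$ when $\lambda=c\log n$ with $0<c<1$, and that the problem is easy when $c>1$. The three settings above have $\lambda/\log n\approx0.05$, $0.24$ and $1.08$, although an asymptotic result makes no prediction at $n=300$.

The lower bound is the main task. Fixing one variable to one forces about $n^{1-c}$ others to zero. In turn, $O(\log n)$ well-placed zeros separate two selected vertices and make the LP infeasible. To keep a branch alive we must select further vertices as connectors, and these force more zeros. We show that this feedback can be controlled for almost $n^c$ branching decisions.

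### 1.1 Preliminaries

Throughout, $k\ge2$ and $c>0$ are fixed, logarithms are natural, and distances are hop-based. The graph is $G=G(n,p)$, where

$$d:=np,\qquad \lambda:=d^k/n=c\log n.$$

An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$. We assume that $n$ is large.

A path is *short* if it has at most $k$ edges and *full* if it has exactly $k$ edges. A path *meets* a set if one of its interior vertices belongs to that set. The ball $B_i(A)$ consists of the vertices within distance $i$ of the set $A$.

Let $Q(G)$ be the set of $x\in[0,1]^n$ that satisfy (1). Our lower bound holds for a stronger relaxation. Let $P_{ab}$ be the convex hull of the characteristic vectors of the sets $K$ that omit $a$, omit $b$, or have $\operatorname{dist}_{G[K]}(a,b)\le k$. Let $P^*(G)$ consist of the points of $\bigcap_{a\ne b}P_{ab}$ that also satisfy the *clique inequalities* $x(A)\le1$, where $A$ ranges over sets whose pairwise distances in $G$ exceed $k$. Since (1) is valid for $P_{ab}$, we have $P^*(G)\subseteq Q(G)$.

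In a *branching tree*, each internal node picks an unfixed variable $x_v$, and its two children fix $x_v=0$ and $x_v=1$. The tree *proves the bound* $\beta$ for a relaxation if, at every leaf, the LP with that leaf's fixings is infeasible or has value less than $\beta+1$. It *solves* the instance if it proves the bound $\bar\omega_k$. This model covers every variable selection rule, node order and primal heuristic.

Besides the Chernoff bounds, we use two known results.

- *Janson's inequality* (see Janson et al., 2000, Chapter 2). Given a family of edge sets, let $\mu$ be the expected number of members contained in $G$. Let $\Delta$ be the expected number of ordered pairs of distinct, intersecting members contained in $G$. Then $G$ contains no member with probability at most $e^{-\mu+\Delta/2}$.
- *Spectral bound* (Feige and Ofek, 2005; Lei and Rinaldo, 2015, Theorem 5.2). If $d\ge\log n$, then whp the adjacency matrix of $G$ differs from its expectation by $O(\sqrt d)$ in spectral norm.

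### 1.2 Related Work

Random graphs are a standard testbed for $k$-club formulations (Veremyev and Boginski, 2012; Moradi and Balasundaram, 2018). McCreesh and Prosser (2014) measure search tree sizes on random graphs for distance $k$-cliques, where paths may leave the cluster. Bollobás (1981) showed that $G$ itself becomes a $k$-club at $c=2$. We know of no earlier rigorous bounds on tree sizes for $k$-club formulations on random graphs.

For stable sets in random graphs, exponential lower bounds were proved by Chvátal (1977) and by Beame et al. (2007). There, fixing a variable to zero never endangers feasibility, so the feedback described above does not arise. In the other direction, Dey et al. (2023) show that random packing programs with a fixed number of constraints have polynomial-size trees.

Our lower bound follows the Prover–Delayer game of Pudlák and Impagliazzo (2000). The idea of repairing a constraint before it fails appears in Beck (1991) and in the closure arguments of Alekhnovich et al. (2005). Our constraints overlap heavily, because all paths from a vertex pass through its roughly $d$ neighbors. We therefore repair whole balls as well as single constraints, using several priority levels. Our upper bound counts tree nodes by their few selected vertices, in the manner of Kleitman and Winston (1982).

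### 1.3 Our Contributions

In Section 2, we establish the properties of $G$ that the lower bound needs.

In Section 3, we prove the main result. For $0<c<1$, whp every branching tree needs $\exp(n^{c-o(1)})$ nodes to prove even the bound $n/\log n$, and even for the relaxation $P^*(G)$.

In Section 4, we show for $0<c<1$ that whp $\exp(n^{c+o(1)})$ nodes suffice to prove the bound $\sqrt n\log n$ for $Q(G)$. When $c\ge1/2$, they suffice to solve the instance. When $c<1/2$, our upper bound for solving the instance is $\exp(n^{1/2+o(1)})$, which does not match the lower bound.

In Section 5, we give the decomposition for $c>1$. We conclude in Section 6.

## 2 Balls, Weak Pairs, and Routes

In this section, we show that pairs with few full paths are sparse, and that a well-spread vertex set meets few of the paths of the other pairs.

**Definition 3.** *Let $J$ be a fixed positive integer. A vertex pair is* strong *if it is joined by $J$ internally disjoint full paths, and* weak *otherwise. For each strong pair, fix $J$ such paths and call them its* routes*. Their interior vertices form the pair's* bundle*.*

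The two vertices of a weak pair are *weak partners*. In Sections 2–4 we assume $0<c<1$, except in Lemma 2. We fix $0<\delta<c/(10k)$ and set

$$\varphi:=n^{-\delta},\qquad M:=n^{c-5\delta}.$$

The constants $C,C_1,C_2$ below do not depend on $J$. This allows us to choose $J$ afterwards.

### 2.1 Balls and Small Configurations

**Lemma 1.** *Fix $W\subset V$ with $|W|\le n/2$, and let $d'=(n-|W|)p$. With probability $1-n^{-\omega(1)}$, the balls of $G-W$ satisfy*
$$|B_i(A)|=(1+O(\varphi^2))\,|A|\,(d')^i$$
*whenever $1\le i\le k-1$ and $|A|d^i\le\varphi^2n$.*

*Proof.* Let $U\subseteq V\setminus W$ satisfy $|U|d\le2\varphi^2n$. The number of vertices of $G-W$ that lie outside $U$ and have a neighbor in $U$ is binomial with mean $(1+O(\varphi^2))d'|U|$. Its relative deviation exceeds $\varphi^2$ with probability $\exp(-\Omega(\varphi^4d|U|))$. Since $\varphi^4d\ge n^{1/(2k)}$, we can take a union bound over $U$. Now apply the estimate to $A,B_1(A),\dots,B_{i-1}(A)$. □

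The lemma covers all sets $A$ of size one or two. In particular, whp all degrees of $G$ are at most $2d$. For $A$ and $i$ as in the lemma, it also gives

$$\sum_{a\in A}|B_i(a)|-|B_i(A)|=O(\varphi^2)|A|d^i. \tag{2}$$

Consequently, for every vertex set $Y$,

$$|B_i(a)\cap Y|\ge\varphi d^i\ \text{ for all }a\in A\quad\Longrightarrow\quad|B_i(A)\cap Y|\ge\tfrac12\varphi|A|d^i. \tag{3}$$

**Lemma 2.** *Let $c>0$. Fix a set $Y$ of $O(1)$ vertices and $w$ distinct pairs within $Y$. Conditionally on $G[Y]$, these pairs are all weak with probability at most $n^{-cw+o(1)}$.*

*Proof.* Consider the full paths that join these pairs and have their interiors outside $Y$. They are independent of $G[Y]$. If all the pairs are weak, then $O(1)$ vertices meet all such paths in $G$: take the interiors of a maximal disjoint family for each pair. A uniformly random set $R$ of $\lceil n/\log n\rceil$ vertices contains these vertices with probability $n^{-o(1)}$.

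It thus suffices to bound, for fixed $R$, the probability that no such path has its interior outside $R$. In Janson's inequality, $\mu=(1-o(1))\lambda w$. Two distinct paths that share $\ell\ge1$ edges share at least $\ell$ interior vertices. Hence
$$\Delta=O\Big(\mu\sum_{\ell=1}^{k-1}n^{k-1-\ell}p^{k-\ell}\Big)=O(\mu\lambda/d)=o(1),$$
and the claim follows. □

Let $h:=\lceil2/c\rceil+2$. By Lemma 2 and a union bound, whp no $h$ vertices are pairwise weak.

### 2.2 Sparsity of Weak Pairs

An *object* is a singleton, a bundle, a ball $B_i(a)$ with $1\le i\le k-1$, or the set $V$. Their *volumes* are $1$, $1$, $d^i$ and $n$, respectively. Bundles are indexed by their pairs, and balls by center and radius. For a family $\mathcal A$ of objects, $|\mathcal A|$ is the number of members and $\|\mathcal A\|$ is their total volume.

**Lemma 3.** *Let $C=\lceil60k/\delta^2\rceil$. Whp the following holds for all families $\mathcal A,\mathcal T$ of objects with $\|\mathcal A\|\le M$. At most*
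$$C(|\mathcal A|+|\mathcal T|)+\varphi^2\|\mathcal T\|$$
*vertices of $\bigcup\mathcal T$ have a weak partner in $\bigcup\mathcal A$.*

*Proof.* Generate $G$ by sampling $H=G(n,p\log n)$ and keeping each edge with probability $1/\log n$. Let $\eta=\delta/4$.

*Step 1: $H$ nearly determines the objects.* Let $j=\lceil\log^{k+2}n\rceil$. Two given vertices are joined by $j$ internally disjoint short paths in $H$ with probability at most $(2\lambda\log^kn)^j/j!=n^{-\omega(1)}$. So whp, for every pair, at most $kj$ vertices meet all of its short paths other than a single edge. Let $n_\ell$ be the largest number of paths with at most $\ell$ edges between two vertices of $H$. Then $n_1\le1$ and $n_\ell\le1+kj\,n_{\ell-1}^2$ for $\ell\le k$, so $n_k=n^{o(1)}$. Also, whp $H$ has maximum degree at most $2d\log n$.

Define the *hull* of a ball to be the corresponding ball in $H$. The hull of a bundle is the set of interior vertices of all full paths in $H$ that join its pair. The other objects are their own hulls. Each hull contains its object, depends only on $H$, and has size at most $n^{o(1)}$ times the volume.

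*Step 2: every pair has many candidate paths.* A *candidate* from $w$ to $u$ is a full path whose last edge is in $H$ and whose other edges are in $G$. We claim that whp every ordered pair has at least $(1-\eta)\lambda\log n$ internally disjoint candidates.

Expose $G-u$ and take a breadth-first search tree from $w$. By Lemma 1, it has $(1-o(1))d^{k-1}$ vertices at depth $k-1$. Each branch at $w$ contains at most $(2d)^{k-2}$ of them. The branches independently receive an edge of $H$ from $u$ at this depth, and the expected number that do is $(1-o(1))\lambda\log n$. Different branches give disjoint candidates. A Chernoff bound proves the claim.

*Step 3: a violation has a simple witness.* Suppose that $\mathcal A,\mathcal T$ violate the lemma, and put $s=|\mathcal A|+|\mathcal T|$. Let $D$ be the set of vertices $u\in\bigcup\mathcal T$ that have a weak partner $w(u)\in\bigcup\mathcal A$.

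Sample each vertex of $D$ with probability $\eta/k$. Call a sampled vertex $u$ *good* if $w(u)$ is not sampled and at least $(1-3\eta)\lambda\log n$ of the disjoint candidates from $w(u)$ to $u$ do not meet the sample. Each candidate meets the sample with probability at most $\eta$. By Markov's inequality, a sampled vertex is therefore good with probability at least $1/3$. So some sample has a set $U$ of good vertices with

$$t:=|U|\ge\frac{\eta}{3k}\big(Cs+\varphi^2\|\mathcal T\|\big). \tag{4}$$

*Step 4: witnesses are unlikely.* Condition on a graph $H$ as in Step 1. Fix the indices of the members of $\mathcal A$ and $\mathcal T$, and fix $t$ satisfying (4). Within the hulls, there are at most $n^{(2\delta+o(1))t}$ choices for $U$. There are at most $n^{(c-5\delta+o(1))t}$ choices for the partners $w(u)\notin U$.

Given these choices, expose $G-U$. This determines whether each $u\in U$ has $(1-3\eta)\lambda\log n$ disjoint candidates from $w(u)$ that do not meet $U$. If so, fix such candidates. Their last edges are distinct and unexposed. For $\{u,w(u)\}$ to be weak, fewer than $J$ of the last edges at $u$ can be kept. These events are independent over $u$, and each has probability at most $n^{-c(1-3\eta)+o(1)}\le n^{-c+\delta}$.

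A witness of size $t$ thus exists with probability at most $n^{-\delta t}$. By (4), $\delta t\ge5s$. There are at most $n^{3s}$ choices of indices, so the sum over $s$ and $t$ tends to zero. □

### 2.3 Routes Through Light Sets

A vertex set $Y$ is *light* if $|Y\cap B_i(a)|\le2\varphi d^i$ for all $a\in V$ and $1\le i\le k-1$.

**Lemma 4.** *Let $C_1=k\lceil8/\delta\rceil$. Whp both of the following hold.*

1. *Let $Y$ be light with $|Y|\le\varphi n$, and let $\mathcal F$ be a set of pairs. The union of the full paths that join a pair of $\mathcal F$ and meet $Y$ has at most $C_1(|\mathcal F|+|Y|)$ edges.*
2. *Let $1\le i\le k-1$, let $|Y|\le2\varphi d^i$, and let $D\subseteq V$. The union of the $(k-i)$-edge paths from $D$ to $Y$ has at most $C_1(|D|+|Y|)$ edges.*

*Proof.* Let $s$ denote $|\mathcal F|+|Y|$ or $|D|+|Y|$. List the paths, grouped by their pair in $\mathcal F$ or their first vertex in $D$. Discard each path that adds no new edge to the union of its predecessors. If the claim fails, at least $t=\lceil8/\delta\rceil s$ paths remain, and we keep the first $t$.

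We bound the expected number of increasing sequences of subgraphs that arise in this way. We need only count sequences of graphs with maximum degree at most $2d$ in which, for part 1, $Y$ is light. Give each step the weight $p^r$, where $r$ is its number of new edges.

Given the current graph, consider the $\ell$-edge paths between two given vertices that contain a new edge. Their total weight is at most
$$\ell(3d)^{\ell-1}p=O(d^\ell/n).$$
Indeed, choose the position of a new edge and walk towards it from both ends. Each step follows one of at most $2d$ old edges, or one of at most $n$ new edges of weight $p$.

In part 2, the choices for the next path therefore have total weight $O(|Y|d^{k-i}/n)=O(\varphi\lambda)$.

In part 1, split the next path at an interior vertex $y\in Y$. The choices in which both halves contain new edges have total weight $O(|Y|d^k/n^2)=O(\varphi\lambda)$. If one half consists of $i$ old edges, then lightness leaves at most $2\varphi d^i$ choices for $y$, and that half need not be recorded. The total weight is again $O(\varphi\lambda)$.

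There are at most $n^{2s}$ choices of the given sets and at most $2^{s+t}$ choices of the group sizes. The expected number of sequences is at most $n^{2s}2^{s+t}O(\varphi\lambda)^t\le n^{-s}$. Sum over $s\ge1$. □

Lemma 4 counts edges, but many routes may share the same edges. The next lemma counts the routes themselves.

**Lemma 5.** *Let $C_2=6k^2C_1^2$. Whp the following holds for every light set $Y$ and every set $\mathcal F$ of strong pairs with $|\mathcal F|+|Y|\le M$. At most $C_2(|\mathcal F|+|Y|)$ routes of pairs in $\mathcal F$ meet $Y$.*

*Proof.* Let $\Gamma$ be the union of these routes, and let $e$ be its number of edges. By Lemma 4, $e\le C_1(|\mathcal F|+|Y|)$. Choose one vertex of each pair as its *source*, and number the vertices of each route $0,\dots,k$ from the source.

For $1\le i\le k-1$, call a set of these routes *$i$-thin* if its routes from any one source have at most $2\varphi d^i$ different $i$-th vertices. Let $N_i$ be the largest size of an $i$-thin set, and let $N_0=0$. The routes whose $i$-th vertex lies in $Y$ form an $i$-thin set. So it suffices to prove

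$$N_i\le N_{i-1}+2C_1(|\mathcal F|+2e). \tag{5}$$

Take an $i$-thin set. Let $U_a$ be the set of $(i-1)$-th vertices of its routes from the source $a$. We first find pairwise disjoint sets $U'_a\subseteq U_a$ such that all but $N_{i-1}$ of the routes have their $(i-1)$-th vertex in the set $U'_a$ of their source.

For $i=1$, take $U'_a=U_a=\{a\}$. For $i\ge2$, let $A=\{a:|U_a|>\varphi d^{i-1}\}$, and put $U'_a=\emptyset$ for $a\notin A$. We have $|A|d^{i-1}\le\varphi^2n$. Otherwise (3), applied to a subset of $A$, would give $\Gamma$ at least $\varphi^3n/4$ vertices, whereas it has only $O(M)$.

By (2), every nonempty subset of $A$ has a member $a$ whose ball $B_{i-1}(a)$ shares at most $\varphi d^{i-1}$ vertices with the balls of the other members. Remove such members one at a time. When $a$ is removed, let $U'_a$ be the part of $U_a$ outside the balls of the remaining members. These sets are disjoint, and $|U_a\setminus U'_a|\le\varphi d^{i-1}$ for every source. The exceptional routes thus form an $(i-1)$-thin set, as required.

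Now consider the non-exceptional routes from $a$. Let $D_a$ be the set of their last vertices and $Y_a$ the set of their $i$-th vertices. These routes have distinct last edges when edges are oriented away from $a$. By part 2 of Lemma 4, there are at most $2C_1(|D_a|+|Y_a|)$ of them.

Finally, $\sum_a|D_a|\le|\mathcal F|$. Each vertex of $Y_a$ is adjacent in $\Gamma$ to $U'_a$, so disjointness gives $\sum_a|Y_a|\le2e$. This proves (5). □

## 3 The Lower Bound

In this section, we prove the main result.

**Theorem 1.** *Fix $k\ge2$, $0<c<1$ and $\varepsilon>0$. Whp every branching tree that proves the bound $n/\log n$ for $P^*(G)$ has at least $\exp(n^{c-\varepsilon})$ nodes. The same is therefore true for $Q(G)$.*

Choose $\delta<\varepsilon/8$ in Section 2, and set

$$m:=\lfloor n^{c-7\delta}\rfloor,\qquad\theta:=C_2(3C+3)+1,\qquad J:=2k(\theta+2C)+\theta+h.$$

We assume that $G$ has all the properties from Section 2. The rest of the argument is deterministic.

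### 3.1 The Repair Procedure

We maintain a set $I$ of *selected* vertices, which contains no weak pair, and a disjoint set $Z=Z_0\cup Z_1\cup\cdots$ of *dead* vertices. All other vertices are *free*. The sets start empty and grow through *moves*, each of which has a level. When a move of level $\ell$ adds vertices to $I$, every remaining free vertex with a weak partner in $I$ is added to $Z_\ell$.

A *branching move* has level 0. It adds one free vertex either to $I$ or to $Z_0$. The current state defines the following lists, which can only grow.

- $\mathcal B_0$ consists of the singletons used in branching moves.
- $\mathcal F_\ell$ consists of the strong pairs that have at least $\theta$ routes meeting $Z_\ell$. We identify these pairs with their bundles and write $X_\ell$ for the union of the bundles.
- $\mathcal B_{\ell+1}$ consists of the balls $B_i(a)$, with $1\le i\le k-1$, that contain at least $\varphi d^i$ vertices of $Z_\ell\cup X_\ell$.

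A ball or singleton is *settled* if it has no free vertex. A strong pair is *settled* if one of its routes has its interior in $I$. The state is *stable* if all members of all lists are settled. Branching moves are made only in stable states, and each is followed by the procedure below.

**Repair:**

1. if the state is stable, stop;
2. let $\ell$ be the largest index for which $\mathcal F_\ell$ or $\mathcal B_\ell$ has an unsettled member, and let $\mathcal U$ be the set of unsettled pairs in $\mathcal F_\ell$;
3. if $\mathcal U\ne\emptyset$, make a *route move* of level $\ell$:
   - let $Y$ be the set of free vertices in the bundles of $\mathcal U$ that have a weak partner in these bundles;
   - choose a route of a pair in $\mathcal U$ that meets neither $Y$ nor $Z$, and add its interior to $I$;
4. otherwise, make a *ball move* of level $\ell$:
   - choose an unsettled ball in $\mathcal B_\ell$;
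   - add to $I$ a maximal set of its free vertices that contains no weak pair;
5. go to step 1.

Every move reduces the number of free vertices. So Repair terminates, provided that the route in step 3 exists.

### 3.2 Correctness of the Procedure

**Lemma 6.** *Suppose that at most $m$ branching moves are made. Then the route in step 3 always exists, and after every move the following hold for all $\ell\ge0$.*

1. *Every unsettled strong pair has at most $\theta+2C$ routes that meet $Z_\ell$.*
2. *The set $Z_\ell$ is light.*
3. *$|\mathcal F_\ell|\le|\mathcal B_\ell|$ and $\|\mathcal B_{\ell+1}\|\le|\mathcal B_\ell|(\log n)/\varphi$.*

*Proof.* Every ball has volume at least $d$, so property 3 gives $|\mathcal B_{\ell+1}|\le n^{-1/(2k)}|\mathcal B_\ell|$. It therefore implies that only the levels $0,\dots,2k-1$ are used. It also implies that the lists have total volume $O(m\log n/\varphi)=o(M)$.

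The three properties hold initially. Assume that they hold before a move of level $\ell$.

*The move is possible.* Only a route move needs checking. The set $Y$ in step 3 is light. Indeed, a ball with $\varphi d^i$ vertices of $Y\subseteq X_\ell$ would be an unsettled member of $\mathcal B_{\ell+1}$, contrary to the choice of $\ell$.

By Lemma 3, $|Y|\le(2C+1)|\mathcal U|$. By Lemma 5, at most $C_2(2C+2)|\mathcal U|\le\theta|\mathcal U|$ routes of $\mathcal U$ meet $Y$. So some pair of $\mathcal U$ has at most $\theta$ routes that meet $Y$. By property 1, at most $2k(\theta+2C)$ of its routes meet $Z$. By the choice of $J$, it has a route that meets neither set.

*Property 1.* The move selects vertices from a single object of volume at most $M$, or it kills a single vertex. By Lemma 3, it kills at most $2C$ vertices of any bundle. Thus a pair that was outside $\mathcal F_\ell$ now has at most $\theta+2C$ routes meeting $Z_\ell$.

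Suppose instead that the pair was an unsettled member of $\mathcal F_\ell$. Then the move was a route move. The newly selected vertices lie outside $Y$, so they kill no vertex of this pair's bundle.

*Property 2.* A ball $B_i(a)$ that already had $\varphi d^i$ vertices of $Z_\ell$ belonged to $\mathcal B_{\ell+1}$. It was therefore settled, and it gains no dead vertices. By Lemma 3, any other ball gains at most $2C+\varphi^2d^i\le\varphi d^i$ dead vertices.

*Property 3.* We check the levels $j=0,1,2,\dots$ in turn. Let $b=|\mathcal B_j|$. We know that $\|\mathcal B_j\|\le m\log n/\varphi$, by hypothesis if $j=0$ and by the previous levels otherwise. Likewise $b\le m$.

Suppose that $|\mathcal F_j|>b$. Before the move, $\mathcal F_j$ had at most $b$ members. Choose $\mathcal F'\subseteq\mathcal F_j$ of size $b+1$ that includes them all. Apart from at most $b$ vertices killed directly by branching, every vertex of $Z_j$ has a weak partner in an object of $\mathcal B_j\cup\mathcal F'$. By Lemma 3, the bundles of $\mathcal F'$ contain at most
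$$b+C(3b+2)+\varphi^2(b+1)\le(3C+2)(b+1)$$
vertices of $Z_j$. These form a light set. By Lemma 5, they meet at most $C_2(3C+3)(b+1)<\theta(b+1)$ routes of $\mathcal F'$. This contradicts the definition of $\mathcal F_j$. Hence $|\mathcal F_j|\le b$ and $|X_j|\le kJb$.

Next, let $A$ be any set of centers of radius-$i$ balls in $\mathcal B_{j+1}$ with $|A|d^i\le\varphi^2n$. By (3) and Lemma 3,
$$\tfrac12\varphi|A|d^i\le|B_i(A)\cap(Z_j\cup X_j)|\le b+kJb+C(2b+|A|)+\varphi^2|A|d^i.$$
It follows that $|A|d^i=O(b/\varphi)=o(\varphi^2n)$. So we can add centers to $A$ one at a time without ever violating the restriction on $|A|$, and the bound holds for the set of all centers. Summing over $i$ gives $\|\mathcal B_{j+1}\|=O(b/\varphi)$, which is at most $b(\log n)/\varphi$. □

### 3.3 The Size of the Tree

**Lemma 7.** *Consider a stable state reached after at most $m$ branching moves. Set $x_v=1$ on $I$, $x_v=0$ on $Z$, and $x_v=1/h$ on the free vertices. Then $x\in P^*(G)$ and $x(V)\ge n/(2h)$.*

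*Proof.* The set $I$ lies in the union of the listed objects. Lemma 3 with $\mathcal T=\{V\}$ gives $|Z|\le m+C(M+1)+\varphi^2n=o(n)$. Thus $x(V)\ge n/(2h)$.

Let $A$ be a set whose pairwise distances exceed $k$. All of its pairs are weak, so $|A|<h$. If $A$ contains a selected vertex, its other vertices are dead. Otherwise each of its vertices has value at most $1/h$. In both cases $x(A)\le1$.

To show that $x\in P_{ab}$, we describe a random set $K$ with marginals $x$ that always satisfies the condition defining $P_{ab}$. If $x_a+x_b\le1$, make the events $a\in K$ and $b\in K$ disjoint. Otherwise one of $a,b$ is selected and the other is not dead, so the pair is strong. If it is settled, independent rounding works.

If it is unsettled, Lemma 6 shows that it has $h$ routes that do not meet $Z$. Put the interior of a uniformly random one of these routes in $K$. This includes each vertex $v$ with probability at most $x_v$. Then add further vertices at random to bring the marginals up to $x$. □

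*Proof of Theorem 1.* Walk down the tree from the root, starting in the empty state. Suppose that the current node branches on $x_v$. If $v\in I$, go to the child with $x_v=1$. If $v\in Z$, go to the child with $x_v=0$. If $v$ is free, choose either child, make the corresponding branching move, and run Repair.

The point in Lemma 7 obeys the fixings of the current node, and $n/(2h)\ge n/\log n+1$. So the walk cannot reach a leaf before it has made $m$ free choices. Different sequences of $m$ choices lead to different nodes. The tree therefore has at least $2^m\ge\exp(n^{c-\varepsilon})$ nodes. □

## 4 The Upper Bound

In this section, we show that the exponent in Theorem 1 cannot be improved. The first step is to show that any $n^{c+\varepsilon}$ selected vertices rule out almost all others.

**Lemma 8.** *Let $0<\varepsilon<1-c$ and $t=\lceil n^{c+\varepsilon}\rceil$. Whp, for every set $I$ of $t$ vertices, at most $n/\log^2n$ vertices are within distance $k$ of all of $I$.*

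*Proof.* Put $q=e^{-\lambda}=n^{-c}$. Fix a partition of $V$ into $g=\lceil\log^4n\rceil$ classes $V_j$ of nearly equal size. For $a\notin V_j$, let $A_j(a)$ be the ball of radius $k-1$ around $a$ in $G-V_j$. Say that $b\in V_j$ *misses* $a$ if $b$ has no neighbor in $A_j(a)$.

Condition on a graph $G-V_j$ that satisfies Lemma 1. The vertices $b\in V_j$ then behave independently, and each misses a given $a$ with probability
$$(1-p)^{|A_j(a)|}=q(1+O(\lambda/g)).$$
Two distinct balls $A_j(a)$ and $A_j(a')$ share $O(\varphi^2d^{k-1})$ vertices. So the probability of missing both is the product of the two probabilities, up to a factor $1+O(\varphi^2\lambda)$.

First, few close pairs are missed. By Chernoff bounds, whp each $a$ is missed by at most $nq(1+O(\lambda/g))$ vertices outside its class. On the other hand, run a breadth-first search from $a$ in $G$ to depth $k-1$. Each unreached vertex is then independently at distance greater than $k$, with probability at least $q(1-O(\varphi^2\lambda))$. So whp at least $nq(1-O(\lambda/g))$ vertices outside the class of $a$ are at distance greater than $k$, and all of them miss $a$. Hence, for every $a$, only $O(nq\lambda/g)$ vertices miss $a$ while lying within distance $k$ of it.

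Second, most vertices miss many members of $I$. Fix $I$ and a class with $|I\setminus V_j|\ge t/2$. By Chebyshev's inequality, a vertex of $V_j$ misses fewer than $tq/4$ members of $I$ with probability $O(1/(tq)+\varphi^2\lambda)=n^{-\Omega(1)}$. The probability that this happens for at least $n/g^2$ vertices of $V_j$ is at most $\exp(-n/g^2)$. This allows a union bound over $j$ and over the at most $n^t$ choices of $I$.

At most one class has $|I\setminus V_j|<t/2$. Thus all but $O(n/g)$ vertices miss at least $tq/4$ members of $I$. By double counting, only $O(n\lambda/g)=O(n/\log^3n)$ of those can be within distance $k$ of all of $I$. □

**Theorem 2.** *Fix $k\ge2$, $0<c<1$ and $\varepsilon>0$. Whp $\bar\omega_k\le n/\log^2n$, and the following hold for the relaxation $Q(G)$.*

1. *Every tree that branches only at nodes with LP value above $n/\log^2n$ has at most $\exp(n^{c+\varepsilon})$ nodes.*
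2. *Some tree with at most $\exp(n^{c+\varepsilon})$ nodes proves the bound $\sqrt n\log n$.*
3. *Some tree with at most $\exp(n^{\max\{c,1/2\}+\varepsilon})$ nodes solves the instance.*

*Proof.* We may assume $\varepsilon<1-c$. Apply Lemma 8 with $t=\lceil n^{c+\varepsilon/2}\rceil$. A $k$-club either has fewer than $t$ vertices or lies within distance $k$ of $t$ of its own vertices. This gives the bound on $\bar\omega_k$.

A tree node is determined by its depth and the positions of the 1-branches above it. So a tree in which no node fixes more than $r$ variables to one has at most $(n+1)^{r+1}$ nodes.

At a node, let $U$ be the set of vertices that are positive in some feasible point of its LP. The LP value is at most $|U|$. If $a,b\in U$ are at distance greater than $k$ in $G[U]$, then $V\setminus U$ is a length-$k$ $a,b$-separator. In that case the LP implies $x_a+x_b\le1$. In particular, Lemma 8 gives $|U|\le n/\log^2n$ as soon as $t$ variables are fixed to one. This proves part 1.

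For part 2, branch arbitrarily while $|U|>n/\log^2n$. Now suppose that $\sqrt n\log n<|U|\le n/\log^2n$. By the spectral bound, the adjacency matrix of $G[U]$ has norm at most $p|U|+O(\sqrt d)$. The number of walks with at most $k$ edges in $G[U]$ is therefore at most
$$(k+1)|U|\big(p|U|+O(\sqrt d)\big)^k=|U|\cdot O\Big(\lambda|U|(|U|/n)^{k-1}+\sqrt{\lambda n}\Big)=o(|U|^2).$$
So some $v\in U$ is at distance greater than $k$ in $G[U]$ from at least half of $U$. The variable $x_v$ is unfixed, and fixing it to one halves $|U|$. Branch on it. Stopping when $|U|\le\sqrt n\log n$ gives a tree with $r\le t+\log_2n$.

For part 3, continue by branching on all unfixed variables of $U$. This increases $r$ by at most $\sqrt n\log n$, and every feasible leaf then consists of a single $k$-club. □

Theorems 1 and 2 combine as follows.

**Corollary 1.** *Fix $k\ge2$ and $0<c<1$. Whp the following hold for the cut-like formulation.*

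1. *For every $\beta$ with $\sqrt n\log n\le\beta\le n/\log n$, the smallest branching tree that proves the bound $\beta$ has $\exp(n^{c+o(1)})$ nodes.*
2. *The smallest branching tree that solves the instance has at least $\exp(n^{c-o(1)})$ nodes. If $c\ge1/2$, it has $\exp(n^{c+o(1)})$ nodes.*

## 5 The Case $c>1$

In this section, we show that denser instances decompose.

**Theorem 3.** *Fix $k\ge2$ and $c>1$. A polynomial-time algorithm finds a set $R\subseteq V$ that whp has the following properties.*

1. *$|R|=o(n)$, and $V\setminus R$ is a $k$-club that is contained in every maximum $k$-club.*
2. *After the variables outside $R$ are fixed to one, the problem splits into independent subproblems with at most $2/(c-1)$ variables each.*

*Proof.* Take $J>4/(c-1)$ in Definition 3, and let $R$ be the set of vertices that have a weak partner. It can be found by enumeration. By Lemma 2, its expected size is at most $n^{2-c+o(1)}=o(n)$.

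A *configuration* consists of $v$ vertices, together with $e$ edges and $w$ weak pairs among them. Put
$$f=v-(1-1/k)e-cw.$$
By Lemma 2, the expected number of copies of a fixed configuration is at most $n^{f+o(1)}$. So whp no configuration of bounded size has $f<0$. Three operations will be used.

- Adding a short path between two existing vertices does not increase $f$. If it has $r\ge1$ new edges, then it has at most $r-1$ new vertices.
- Adding a new weak pair that contains an existing vertex changes $f$ by at most $1-c$.
- Adding a short path through an existing vertex, with a new weak pair on its ends, changes $f$ by at most $1-c$.

Suppose that all routes of some strong pair meet $R$. Start from this pair, add its routes, and add at least $J/2$ weak pairs that cover one interior vertex of each route. This gives $f\le2-(c-1)J/2<0$. So whp every strong pair has a route that does not meet $R$.

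Every pair with a vertex outside $R$ is strong. Hence $K\cup(V\setminus R)$ is a $k$-club whenever $K$ is empty or a $k$-club. This proves part 1.

It also shows that a set $K\supseteq V\setminus R$ is a $k$-club exactly when each weak pair in $K$ has a short path in $G[K]$. The condition for one weak pair involves only its *scope*: its two vertices, and the vertices of $R$ on its short paths. Link two weak pairs if their scopes intersect. Any connected family of $w$ weak pairs can be built from a single vertex by the three operations, which gives $f\le1-(c-1)w$. Applying this with $w=\lfloor1/(c-1)\rfloor+1$ shows that whp each component has at most $1/(c-1)$ pairs. Every vertex in the scopes of a component belongs to one of that component's pairs, so part 2 follows. □

## 6 Conclusion

For fixed $k$, the cost of branch-and-cut with the cut-like formulation on $G(n,p)$ is controlled by $\lambda=(np)^k/n$. When $\lambda=c\log n$ with $0<c<1$, the dual bound stays above $n/\log n$ for $\exp(n^{c-o(1)})$ nodes under every branching rule. Clique inequalities do not change this, and neither does any strengthening that treats one vertex pair at a time. For fixed $c>1$, the instance whp decomposes into pieces of constant size.

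Three questions remain. The first is whether $\exp(n^{c+o(1)})$ nodes suffice to solve the instance exactly when $c<1/2$. The second is the tree size when $\lambda=(1+o(1))\log n$. The third is whether general disjunctions, or efficiently separable inequalities that couple several pairs, can avoid the lower bound.

## References

M. Alekhnovich, E. A. Hirsch, and D. Itsykson. Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas. *Journal of Automated Reasoning*, 35:51–72, 2005.

P. Beame, R. Impagliazzo, and A. Sabharwal. The resolution complexity of independent sets and vertex covers in random graphs. *Computational Complexity*, 16(3):245–297, 2007.

J. Beck. An algorithmic approach to the Lovász local lemma. I. *Random Structures & Algorithms*, 2(4):343–365, 1991.

B. Bollobás. The diameter of random graphs. *Transactions of the American Mathematical Society*, 267(1):41–52, 1981.

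V. Chvátal. Determining the stability number of a graph. *SIAM Journal on Computing*, 6(4):643–662, 1977.

S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in poly($n$)-time. *Mathematical Programming*, 200:569–587, 2023.

U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms*, 27(2):251–275, 2005.

S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41(2):167–172, 1982.

J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43(1):215–237, 2015.

C. McCreesh and P. Prosser. Finding maximum $k$-cliques faster using lazy global domination. arXiv:1408.6485, 2014.

E. Moradi and B. Balasundaram. Finding a maximum $k$-club using the $k$-clique formulation and canonical hypercube cuts. *Optimization Letters*, 12(8):1947–1957, 2018.

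P. Pudlák and R. Impagliazzo. A lower bound for DLL algorithms for $k$-SAT. In *Proceedings of SODA*, pages 128–136, 2000.

H. Salemi and A. Buchanan. Parsimonious formulations for low-diameter clusters. *Mathematical Programming Computation*, 12(3):493–528, 2020.

A. Veremyev and V. Boginski. Identifying large robust network clusters via new compact formulations of maximum $k$-club problems. *European Journal of Operational Research*, 218(2):316–326, 2012.
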